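# Extreme Value Bandits for Whole Plans: Optimal Regret from a Single Exploration Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Asai and Wissow (2024) proposed UCB1-Uniform, a bandit for uniform rewards of unknown support, as a selection rule for tree search. Their regret bound covers one decision node and contains a term cubic in the horizon $T$. The best published bound we know for that problem is $C^*\log T+O(\log^{2/3}T)$, where $C^*$ is the optimal constant. We strengthen these results in two ways. First, we pass from one node to an arbitrary family of plans that share arms, such as all paths of a search graph. We show that $C^*$ is then the value of a covering linear program, and we attain it with a policy that needs only a deterministic planning oracle. The same policy has a gap-free $O(\log T)$ bound. Second, for any prescribed $\psi(T)=o(\log T)$, another schedule of the policy eventually has regret at most $C^*\log T-\psi(T)$ on every instance with $C^*>0$. This improves the published bounds already at one node, and it is best possible.

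## 1 Introduction

Asai and Wissow (2024) argued from Extreme Value Theory that a bandit used in planning should rely on the smallest and largest rewards it has seen. Their main theorem concerns arms with rewards $U(l_i,u_i)$, widths $w_i=u_i-l_i$ and gaps $\Delta_i$. It bounds the regret per arm of their policy, UCB1-Uniform, by

$$\frac{24w_i^2(1-\alpha)^2\log T}{\Delta_i^2}+1+2C+\frac{(1-\alpha)T(T+1)(2T+1)}{3},\tag{1}$$

where $\alpha$ and $C$ are unknown constants. For the same model, Cowan and Katehakis (2015) and Lee, Chiang and Sugiyama (2023) give policies whose regret is logarithmic with the optimal leading constant.

Two issues remain. The first is that these theorems describe a single node, whereas a planner chooses among exponentially many plans that share edges. The second is that, even at one node, their upper bounds exceed the leading term by an unbounded amount.

This paper resolves both issues using one property of extremes. The information needed to rule out an increase $\delta$ in the mean of a uniform arm is $\log(1+2\delta/w_i)$, which is *concave* in $\delta$. A plan therefore hides its value most easily by concentrating the error in one edge. Consequently, a plan needs only the *largest* of its edges' exploration bonuses, and the exploration requirements of different edges decouple.

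We use this to build Cover-Uniform, an anytime policy whose only statistics are a count, a minimum and a maximum per edge. Theorem 3 gives its regret bounds, with ties between optimal plans allowed, and Theorem 2 gives the matching lower bound. In the setting of (1), we obtain

$$\mathbb E[\text{pulls of arm }i]\le\frac{\log T}{\log(1+2\Delta_i/w_i)}-\psi(T)$$

for all large $T$, where $\psi=o(\log T)$ may be chosen freely in advance.

## 2 Preliminaries

### 2.1 Bandits over Plans

**Definition 1.** There are $K$ independent arms. Arm $i$ produces i.i.d. rewards from $U(l_i,u_i)$, with $l_i<u_i$ unknown. A known family $\mathcal A$ of nonempty sets of arms, called *plans*, covers all arms. In trial $t$, the policy runs a plan $A_t$ and observes the next reward of each arm in it.

Let $\mu_i=(l_i+u_i)/2$ and $W=\sum_iw_i$, and let $m$ be the largest size of a plan. For any quantity $v_i$ attached to arms, write $v(a)=\sum_{i\in a}v_i$. Fix a plan $a^*$ of largest mean $\mu^*$, and put

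$$\operatorname{gap}(a)=\mu^*-\mu(a),\qquad R(T)=\mathbb E\sum_{t\le T}\operatorname{gap}(A_t).$$

We assume that some plan is suboptimal. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps of plans. For each arm, fix a best plan $a_i$ containing it, and define

$$\Delta_i=\operatorname{gap}(a_i),\qquad D_i=\log(1+2\Delta_i/w_i).$$

Let $N_i(T)$ count the observations of arm $i$ in the first $T$ trials. A policy is *consistent* if $R(T)=o(T^\epsilon)$ on every instance, for every $\epsilon>0$.

### 2.2 Search Graphs

In the main example, the arms are the edges of a directed acyclic graph. The plans are the paths from the initial state to the goal states, which are the sinks. When all plans are singletons, we have the *one-node* problem of (1).

For the first $n\ge2$ rewards of arm $i$, let $\hat\mu_{i,n}$ be the midpoint of their minimum and maximum, and let $\hat w_{i,n}$ be their range. These are defined for every $n$, whether or not the policy collects that many rewards. We omit the subscript $n$ when it equals the current count $n_i$.

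## 3 Uniform Bandits in Search

We first review what existing methods achieve.

**Lock-In.** After two pulls of each arm, UCB1-Uniform maximizes $\hat\mu_i+\hat w_i\sqrt{6n_i\log t}$. This bonus grows with $n_i$, so a logarithmic bound requires a different policy.

**Theorem 1.** *UCB1-Uniform has linear regret on the arms $U(0,1)$ and $U(0,0.9)$.*

*Proof.* With positive probability, the first two rewards of arm 1 lie in $[0,0.1]$, while those of arm 2 lie in $[0,0.1]$ and $[0.5,0.9]$. From then on, $\hat\mu_2\ge0.25$, $\hat w_2\ge0.4$ and $n_2\ge2$. Arm 1 has $\hat\mu_1,\hat w_1\le0.1$ and $n_1=2$, so it is never pulled again. ∎

**The Remainder.** At one node, the lower bound of Burnetas and Katehakis (1996) has the constant $\sum_{i:\Delta_i>0}\Delta_i/D_i$. Cowan and Katehakis (2015) attain it with remainder $o(\log^{2/3+\beta}T)$ for every $\beta>0$. Theorem 1 of Lee et al. (2023) gives remainder $O(\log^{2/3}T)$ for Thompson sampling. Ramdas (2026) characterizes the reward classes in which the leading term is attainable. For general rewards in a known interval, Garivier et al. (2022) obtain a negative remainder of order $\log\log T$.

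**Shared Edges.** Definition 1 is a combinatorial semi-bandit. The usual index adds the bonuses along a plan (Kveton et al. 2015), and for general bounded rewards the worst-case regret grows at least like $\sqrt T$. Optimal constants for structured problems are described by the program of Graves and Lai (1997), which has infinitely many constraints. For Gaussian rewards, Cuvelier, Combes and Gourdin (2021) solve it in polynomial time on families that admit budgeted linear maximization.

We borrow several ideas from this literature. Our bonus for one arm is essentially that of Cowan and Katehakis. A confidence region shared by the arms of a plan appears in Combes et al. (2015). Following an estimated solution of the lower-bound program is the approach of Combes, Magureanu and Proutiere (2017), among others. Covering programs arise in bandits with side observations (Buccapatnam, Eryilmaz and Shroff 2014).

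## 4 Extreme Values Along a Plan

As in the proof of (1), we work with the ratio of the observed range to the true width. Put

$$x_{i,n}=\frac{w_i-\hat w_{i,n}}2,\qquad Z_{i,n}=(n-1)\log\frac{w_i}{\hat w_{i,n}}.$$

For an integer $p\ge1$, let

$$T_p=Ke^{3p^2},\qquad G_p=(7Kp^7)^m,\qquad Y_p(a)=\sum_{i\in a}\ \max_{2\le n\le T_p}Z_{i,n}.$$

**Lemma 1 (Sample range).**

1. *The error bound $|\hat\mu_{i,n}-\mu_i|\le x_{i,n}$ holds, and $x_{i,n}$ is nonincreasing in $n$. Moreover, $\mathbb Ex_{i,n}=w_i/(n+1)$, and $P(Z_{i,n}>z)\le(1+z)e^{-z}$ for $z\ge0$.*
2. *For $s>0$, the variable $\zeta_i(s)=\sup\{x_{i,n}:n\ge2,\ \hat w_{i,n}\le s(n-1)\}$ has mean at most $10s$.*
3. *Every plan satisfies $P(Y_p(a)>z)\le G_pe^{-(1-1/p)z}$.*

*Proof.* (1) The first two claims hold because the observed interval lies inside $[l_i,u_i]$ and grows with $n$. The range of $n$ standard uniform variables has mean $(n-1)/(n+1)$ and distribution function

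$$r^{n-1}\bigl(1+(n-1)(1-r)\bigr)\le nr^{n-1}.$$

For the tail bound, substitute $r=e^{-z/(n-1)}$ on the left and use $(n-1)(1-r)\le z$.

(2) By scaling, take $w_i=1$. Let $n_0=1+\lceil1/(8s)\rceil$. Indices $n\ge n_0$ contribute at most $x_{i,n_0}$, whose mean is at most $8s$. The probability that some $n=j+1<n_0$ qualifies is at most

$$\sum_{1\le j<1/(8s)}(j+1)(sj)^j\le s\sum_{j\ge1}j(j+1)8^{1-j}<3s.$$

Since $x_{i,n}\le1/2$, the claim follows.

(3) Let $\rho=1+1/p$ and $\lambda=1-1/p$. Divide the indices $2\le n\le T_p$ into blocks $\rho^j\le n-1<\rho^{j+1}$. There are at most $1+2p\log T_p\le7Kp^3$ blocks. Since the range grows, $Z_{i,n}\le\rho Z_{i,n'}$ when $n'$ is the first index in the block of $n$.

By (1), $Z_{i,n'}$ is stochastically dominated by a $\mathrm{Gamma}(2,1)$ variable, so $\mathbb Ee^{\lambda\rho Z_{i,n'}}\le(1-\lambda\rho)^{-2}=p^4$. Hence $\mathbb E\exp(\lambda\max_nZ_{i,n})\le7Kp^7$. Independence of the arms and Markov's inequality finish the proof. ∎

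**Definition 2 (Single-bonus index).** At level $L>0$, let

$$b_i=\frac{\hat w_i}{2}\left(e^{L/(n_i-1)}-1\right),\qquad B(a)=\hat\mu(a)+\max_{i\in a}b_i.$$

The next lemma shows that one bonus pays for the errors of all arms in a plan.

**Lemma 2 (One bonus suffices).** *If $Z(a)\le L$, then*

$$x(a)\le\frac{Z(a)}L\max_{i\in a}b_i.$$

*In general, if $n_i-1\ge g>0$ for all $i\in a$, then*

$$B(a)\ge\mu(a)-\frac{W\,(Z(a)-L)_+}{2g}.$$

*Proof.* Let $z_i=Z_i$ if $Z(a)\le L$, and $z_i=LZ_i/Z(a)$ otherwise. Then $z(a)\le L$. Since $w_i=\hat w_ie^{Z_i/(n_i-1)}$,

$$x_i=\frac{\hat w_i}2\left(e^{z_i/(n_i-1)}-1\right)+\frac{w_i}2\left(1-e^{-(Z_i-z_i)/(n_i-1)}\right)\le\frac{z_i}Lb_i+\frac{w_i(Z_i-z_i)}{2(n_i-1)}.$$

The first term was bounded by convexity of the exponential. Sum over $i\in a$ and use $\hat\mu(a)\ge\mu(a)-x(a)$. ∎

This suggests one exploration constraint per arm.

**Definition 3 (Covering program).** Given nonnegative plan costs $f$ and demands $r_i\ge0$, the program $\mathrm{LP}(f,r)$ is

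$$\min_{y\ge0}\ \sum_ay_af(a)\quad\text{subject to}\quad\sum_{a\ni i}y_a\ge r_i\ \text{ for all }i.$$

Let $C^*$ be the value of $\mathrm{LP}(\operatorname{gap},r^*)$, where $r_i^*=1/D_i$ if $\Delta_i>0$, and $r^*_i=0$ otherwise.

At one node, $C^*=\sum_{i:\Delta_i>0}\Delta_i/D_i$. In general, $C^*=0$ exactly when every arm belongs to an optimal plan.

**Theorem 2 (Lower bound).** *Every consistent policy satisfies $R(T)\ge C^*\log T-o(\log T)$. If its regret is $O(\log T)$ uniformly over every bounded set of endpoints, then*

$$R(T)\ge C^*(\log T-2\log\log T)-O(1).$$

*Proof.* We use the standard change of measure. Fix $i$ with $\Delta_i>0$, and raise $u_i$ by $2(\Delta_i+\epsilon)$. Primes refer to this new instance, in which every plan avoiding $i$ has gap at least $\epsilon$. By the chain rule, the divergence between the two laws of the history is

$$\mathrm{KL}(P\|P')=\mathbb EN_i(T)\,\log\bigl(1+2(\Delta_i+\epsilon)/w_i\bigr).$$

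The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$ (Lattimore and Szepesvári 2020, Theorem 14.2). For $F=\{N_i(T)\ge T/2\}$, we have $P(F)\le2R(T)/(T\Delta_i)$ and $P'(F^c)\le2R'(T)/(T\epsilon)$. Therefore

$$\mathbb EN_i(T)\,\log\left(1+\frac{2(\Delta_i+\epsilon)}{w_i}\right)\ge\log\frac{T}{4\bigl(R(T)/\Delta_i+R'(T)/\epsilon\bigr)}.$$

For a consistent policy, let $T\to\infty$ and then $\epsilon\to0$, obtaining $D_i\,\mathbb EN_i(T)\ge(1-o(1))\log T$. Under the uniform bound, take $\epsilon=1/\log T$, obtaining $D_i\,\mathbb EN_i(T)\ge\log T-2\log\log T-O(1)$.

In both cases, the expected numbers of runs of the plans, divided by this lower bound, are feasible for $\mathrm{LP}(\operatorname{gap},r^*)$. ∎

## 5 Bandit for Plans with Uniform Rewards

We now define the policy, state its guarantees, and prove them.

**Definition 4 (Cover-Uniform).** The policy uses a schedule $(\Lambda_p,M_p)_{p\ge1}$. For each arm, it first runs a plan containing that arm twice. Each phase $p=1,2,\dots$ then has two steps.

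1. *Covering step.* Compute $\widehat{\operatorname{gap}}$, $\hat\Delta_i$ and $\hat D_i$ by using $(\hat\mu,\hat w)$ in place of $(\mu,w)$. With $1/0=\infty$, set
$$r_i=2p\,\min\{\Lambda_p,\ \max\{1/\Lambda_p,\ 1/\hat D_i\}\}.$$
Find an optimal solution $y$ of $\mathrm{LP}(\widehat{\operatorname{gap}},r)$ with at most $K$ nonzero entries and $\sum_ay_a\le\sum_ir_i$. Run each plan $a$ exactly $\lceil y_a\rceil$ times.
2. *Optimistic step.* For $M_p$ trials, run a plan that maximizes the current index $B$ at level $L=p^2$.

Any optimal vertex meets the conditions in step 1. It has at most $K$ nonzero entries, and each plan in its support contains an arm whose constraint is tight.

The *standard schedule* is

$$\Lambda_p=1+\log p,\qquad M_p=\lceil e^{p^2-2p}/G_p\rceil.$$

A *lean schedule* takes any nondecreasing $\Lambda_p\to\infty$ with $1\le\Lambda_p\le1+\log p$, together with

$$M_p=\lceil\exp(p^2+p^2/\Lambda_p^2)\rceil.$$

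**Theorem 3 (Main results).** *For every family of plans, Cover-Uniform has the following guarantees.*

*(a) With the standard schedule, every instance satisfies*

$$R(T)\le C^*\log T+O(\sqrt{\log T}).$$

*(b) With the standard schedule, there is a universal constant $c$ such that, for every instance and all $T\ge2$,*

$$R(T)\le c\,(mW+K\Delta_{\max})\bigl(\log T+K\log^3(2K)\bigr).$$

*(c) For every $\psi(T)=o(\log T)$ there is a lean schedule, depending only on $\psi$, such that every instance with $C^*>0$ satisfies*

$$R(T)\le C^*\log T-\psi(T)\quad\text{for all large }T.$$

*At one node, each suboptimal arm also satisfies $\mathbb EN_i(T)\le(\log T)/D_i-\psi(T)$ for all large $T$.*

*(d) If $C^*=0$, the regret is bounded under either kind of schedule.*

By Theorem 2, the constant in (a), the order $\log T$ in (b), and the condition $\psi=o(\log T)$ in (c) cannot be improved. Its second claim explains why there are two schedules: no policy satisfies both (b) and (c) when $\psi(T)/\log\log T\to\infty$.

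### 5.1 Facts Common to Both Schedules

The covering step of phase $p$ has at most $K(2p\Lambda_p+1)$ trials. Phase $p$ therefore ends by trial $5Kp^3+p(e^{2p^2}+1)\le T_p$. In particular, $Z(a)\le Y_p(a)$ throughout that phase.

Every demand in phase $q$ is at least $2q/\Lambda_q$. Hence

$$\begin{aligned}n_i&\ge\underline n_p:=\lceil2+p(p-1)/\Lambda_p\rceil&&\text{throughout phase }p,\\ n_i-1&\ge p^2/\Lambda_p&&\text{during its optimistic step.}\end{aligned}\tag{2}$$

Write $X=\sum_ix_i$ for the current total error. The estimated difference between two plans is off by at most $X$, so

$$|\widehat{\operatorname{gap}}(a)-\operatorname{gap}(a)|\le X,\qquad|\hat\Delta_i-\Delta_i|\le X.\tag{3}$$

In an optimistic trial with plan $A$, choose an arm $i\in A$ of largest bonus and call it the *lead arm*. Let $\beta=\max_{j\in a_i}b_j$. The inequality $B(A)\ge B(a_i)$ gives

$$\bigl(\operatorname{gap}(A)-\Delta_i\bigr)+(\beta-b_i)\le x(A)+x(a_i).\tag{4}$$

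Both terms on the left are nonnegative, because $i$ belongs to both plans.

Finally, put $M_0=1$, and let $\bar p$ be the largest $p$ with $M_{p-1}\le T$. This number is deterministic, and no phase after $\bar p$ starts by trial $T$.

### 5.2 Proof of (a), (c) and (d)

In this subsection, constants are deterministic and may depend on the instance and the schedule.

**Accurate phases.** Fix a sufficiently large constant $p_*$. Let $p_0\ge p_*$ be the least integer such that $\sum_ix_{i,\underline n_p}\le p^{-4/3}$ for all $p\ge p_0$.

Since $x_{i,n}\le w_iZ_{i,n}/(2(n-1))$, a violation at $p$ requires $Z_{i,\underline n_p}\ge p^{2/3}/(W\Lambda_p)$ for some $i$. By Lemma 1(1), this has probability at most $e^{-\sqrt p}$ for large $p$. Thus all moments of $p_0$ are finite. By (2), $X\le p^{-4/3}$ throughout every phase $p\ge p_0$.

**Covering steps.** Those before phase $p_0$ contain $O(p_0^3)$ trials. For $p\ge p_0$ and $\Delta_i>0$, both $\hat\Delta_i$ and $\hat w_i$ are accurate to $O(p^{-4/3})$. The clipping in the definition of $r_i$ is then inactive, and

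$$r_i=\frac{2p}{D_i}\bigl(1+O(p^{-4/3})\bigr).\tag{5}$$

Fix an optimal solution $y^*$ of the program defining $C^*$. Multiply it by a suitable factor $2p(1+O(p^{-4/3}))$, and add weight $r_i$ to the optimal plan $a_i$ for each arm with $\Delta_i=0$. The result is feasible in phase $p$ and has true cost $2pC^*+O(1)$.

This vector and the policy's solution $y$ both have total weight $O(p\Lambda_p)$. By (3), each has true and estimated costs that differ by $O(p\Lambda_pp^{-4/3})=O(1)$. Since $y$ minimizes the estimated cost, its true cost is at most $2pC^*+O(1)$. Rounding adds at most $K\Delta_{\max}$.

**Late optimistic steps.** Let $p\ge p_1:=4p_0^2$ and $\Delta_i>0$. Summing (5) over phases $p_0,\dots,p$ gives

$$(n_i-1)D_i\ge p^2+p-p_0^2-O(p^{2/3})\ge p^2+p/2.$$

Hence $L/(n_i-1)\le(1-\frac1{3p})D_i$. Since $\frac{w_i}2(e^{D_i}-1)=\Delta_i$, convexity yields $b_i\le(1-\frac1{3p})\Delta_i$. If this arm led the selected plan $A$, we would have

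$$B(A)\le\mu^*-\frac{\Delta_i}{3p}+p^{-4/3}<\mu^*-p^{-4/3}\le B(a^*),$$

which is impossible. So the lead arm has $\Delta_i=0$, and (4) gives $\operatorname{gap}(A)\le2p^{-4/3}<\Delta_{\min}$. From phase $p_1$ on, every optimistic trial runs an optimal plan.

**Early optimistic steps.** Call phase $p$ *faulty* if

$$Y_p(a^*)>p^2+\frac{\Delta_{\min}}W\cdot\frac{p^2}{\Lambda_p}.$$

Under both schedules, $M_p\le2\exp(p^2+p^2/\Lambda_p^2)$. By Lemma 1(3), the expected number of optimistic trials in faulty phases is at most

$$\sum_p2G_p\exp\left(p+\frac{p^2}{\Lambda_p^2}-\Bigl(1-\frac1p\Bigr)\frac{\Delta_{\min}}W\frac{p^2}{\Lambda_p}\right).$$

This sum is finite because $\Lambda_p\to\infty$ and $\Lambda_p\le1+\log p$.

In any other phase, Lemma 2 and (2) give $B(a^*)\ge\mu^*-\Delta_{\min}/2$. A selected suboptimal plan $A$ with lead arm $i$ must then have $b_i\ge\Delta_{\min}/4$ or $x(A)\ge\Delta_{\min}/4$. The first alternative forces

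$$n_i-1\le p^2/\log\bigl(1+\Delta_{\min}/(2w_i)\bigr).$$

The second forces $n_j<\underline n_{p_0}$ for some $j\in A$. Before phase $p_1$, either alternative means that the trial increments a count of size $O(p_1^2)$. There are thus only $O(p_1^2)$ such trials, and $\mathbb Ep_1^2<\infty$.

**Adding up.** Over the infinite horizon, the expected number of suboptimal optimistic trials is finite. Summing the covering costs gives

$$R(T)\le C^*\bar p^{\,2}+O(\bar p).\tag{6}$$

At one node, the conditions on $y$ force $y_{\{i\}}=r_i$. There, (5) also gives $\mathbb EN_i(T)\le\bar p^{\,2}/D_i+O(\bar p)$.

For the standard schedule, $M_{\bar p-1}\le T$ implies

$$\bar p^{\,2}\le\log T+4\bar p+m\log(7K\bar p^{\,7}).\tag{7}$$

Thus $\bar p^{\,2}\le\log T+O(\sqrt{\log T})$, which proves (a).

For (c), assume without loss of generality that $\psi>0$. Put

$$\epsilon_p=\sup_{t\ge\max(p,2)}\frac{\psi(t)}{\log t},\qquad\Lambda_p=\max\{1,\min\{1+\log p,\ \epsilon_p^{-1/3}\}\}.$$

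This defines a lean schedule. Now $M_{\bar p-1}\le T$ gives $(\bar p-1)^2(1+\Lambda_{\bar p}^{-2})\le\log T$, so

$$\bar p^{\,2}\le\log T-\frac{\log T}{2\Lambda_{\bar p}^2}+O(\sqrt{\log T}).$$

For large $T$, we have $\psi(T)\le\epsilon_{\bar p}\log T\le\Lambda_{\bar p}^{-3}\log T$. Also $\Lambda_{\bar p}\to\infty$ and $\Lambda_{\bar p}=O(\log\log T)$. The subtracted term therefore eventually exceeds every constant multiple of $\psi(T)+\sqrt{\log T}$. Substituting in (6) and its per-arm version proves (c).

For (d), every $a_i$ is optimal. Suppose that $y$ gives weight to a suboptimal plan $a$ in a phase $p\ge p_0$. Give that weight to each of the plans $a_i$, $i\in a$, instead. This preserves feasibility and lowers the estimated cost per unit from at least $\Delta_{\min}-p^{-4/3}$ to at most $mp^{-4/3}$, contradicting optimality. So covering steps cost nothing from phase $p_0$ on, and all other costs have finite expectation. ∎

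### 5.3 Proof of (b)

In this subsection, $O(\cdot)$ hides only universal constants. Put $\bar L=\bar p^{\,2}$. By (7) and $m\le K$, we have $\bar L=O(\log T+m\log(2K))$. Initialization costs at most $2K\Delta_{\max}$.

**Covering steps.** One feasible solution puts weight $r_i$ on an empirically best plan containing $i$, for each $i$. The inequality $\log(1+v)\ge v/(1+v)$ gives $r_i\hat\Delta_i\le2p(\hat\Delta_i+\hat w_i/2)$. By (3), the true cost of the covering step in phase $p$ is therefore at most

$$2p(K\Delta_{\max}+KX+W)+2pK\Lambda_pX+K\Delta_{\max},$$

where $X$ is evaluated at the start of the phase. Lemma 1(1) and (2) give $\mathbb EX\le2W\Lambda_p/p^2$. The total expected cost of the covering steps is thus

$$O\bigl((W+K\Delta_{\max})\bar L+KW\log^3(2\bar p)\bigr).$$

**Optimistic steps.** Consider a trial $t\le T$ in phase $p$, with plan $A$, lead arm $i$ and count $n=n_i$. Each pair $(i,n)$ occurs at most once.

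We charge $\Delta_{\max}$ to two kinds of trials. The first are those in phases with $Y_p(a^*)>p^2$. By Lemma 1(3) and the choice of $M_p$, their expected number is at most $1+e^{-p}$ per phase. The second are those with $n-1<\bar L$, of which there are at most $K\bar L$.

In every remaining trial, Lemma 2 gives $B(a^*)\ge\mu^*$. Using $e^v-1\le2v$ on $[0,1]$, we obtain

$$\operatorname{gap}(A)\le x(A)+b_i,\qquad b_i\le\frac{w_ip^2}{n-1}.\tag{8}$$

The expected sum of $x(A)$ over these trials is at most $\sum_j\sum_{n=2}^T\mathbb Ex_{j,n}\le W\log T$. We distinguish three cases.

*Case 1: $b_i\le x(A)$.* Then $\operatorname{gap}(A)\le2x(A)$, for a total expected cost of at most $2W\log T$.

*Case 2: $b_i>x(A)$ and $Y_p(a_i)>p^2/2$.* Let $\tau_i$ be the last phase in which the latter inequality holds, or $1$ if there is none. By Lemma 1(3), that inequality has probability at most $e^{-p^2/8}$ once $p^2$ exceeds a universal multiple of $m\log(2K)$. Hence $\mathbb E\tau_i^4=O(m^2\log^2(2K))$.

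By (8), the trials of this case led by $i$ cost at most

$$2w_i\tau_i^2\sum_{2\le n\le T_{\tau_i}}\frac1{n-1}\le2w_i\tau_i^2\,(1+\log K+3\tau_i^2).$$

The total expected cost is $O(Wm^2\log^2(2K))$.

*Case 3: $b_i>x(A)$ and $Y_p(a_i)\le p^2/2$.* Lemma 2 gives $x(a_i)\le\beta/2$. By (4), $\beta\le2b_i+\beta/2$, so $\beta\le4b_i$. Every $j\in a_i$ therefore satisfies

$$\frac{\hat w_jp^2}{2(n_j-1)}\le b_j\le\frac{4w_ip^2}{n-1}.$$

It follows that $x_j\le\zeta_j(8w_i/(n-1))$. Applying (4) again,

$$\operatorname{gap}(A)\le\Delta_i+x(A)+\sum_{j\in a_i}\zeta_j\left(\frac{8w_i}{n-1}\right).$$

By Lemma 1(2), the last term, summed over all pairs $(i,n)$ with $n\le T$, has expectation $O(mW\log T)$. The middle term was summed above. For the first term, (8) gives $\Delta_i\le\operatorname{gap}(A)\le2w_i\bar L/(n-1)$. If $\Delta_i>0$, at most $2w_i\bar L/\Delta_i$ values of $n$ qualify. The first terms therefore total at most $2W\bar L$.

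**Adding up.** We have shown that

$$R(T)=O\bigl((W+K\Delta_{\max})\bar L+mW\log T+Wm^2\log^2(2K)+KW\log^3(2\bar p)\bigr).$$

Separating the cases $\bar p\le K$ and $\bar p>K$ shows that $K\log^3(2\bar p)=O(\bar L+K\log^3(2K))$. Together with $m\le K$ and the bound on $\bar L$, this proves (b). ∎

## 6 Analytical Evaluation

We next show how to compute the policy and its constant, and compare the single bonus with the usual sum.

**General Families.** Suppose an oracle returns a plan maximizing $v(a)$ for any real weights $v$. Adding a large number to one weight finds an empirically best plan $\hat a_i$ containing arm $i$. Since

$$\max_aB(a)=\max_i\{\hat\mu(\hat a_i)+b_i\},$$

an optimistic trial takes $K$ oracle calls.

The dual of the covering program has the constraints $v\ge0$ and $(\hat\mu+v)(a)\le\max_{a'}\hat\mu(a')$ for all $a$. One oracle call separates them. By the equivalence of separation and optimization (Grötschel, Lovász and Schrijver 1988), an optimal vertex can be found in oracle time polynomial in $K$ and the bit length of the program's data. Only $O(\sqrt{\log T+m\log(2K)})$ programs are solved by trial $T$.

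**Search Graphs.** The index is a Full Bellman backup of two numbers. Set $V=V^+=0$ at the goals, and

$$V(s)=\max_{i:s\to s'}\{\hat\mu_i+V(s')\},\qquad V^+(s)=\max_{i:s\to s'}\bigl\{\hat\mu_i+\max\{b_i+V(s'),\,V^+(s')\}\bigr\}.$$

At the initial state, $V^+$ equals $\max_aB(a)$. An optimistic trial thus takes $O(K)$ operations.

Let $V^*$ be the true optimal value function, and give the edge $i:s\to s'$ the cost $c_i=V^*(s)-\mu_i-V^*(s')\ge0$. These costs telescope to $\operatorname{gap}(a)=c(a)$. By path decomposition, $C^*$ is the minimum cost of a flow from the initial state to the goals that carries at least $r_i^*$ on each edge.

**Trees.** Define, from the leaves upward,

$$F_i=\max\Bigl\{r_i^*,\ \sum_{j\text{ child edge of }i}F_j\Bigr\}.$$

Then $C^*=\sum_ic_iF_i$. Indeed, every feasible flow carries at least $F_i$ on edge $i$. Equality in cost is reached by sending each surplus $F_i-\sum_jF_j$ on to a leaf along edges of cost zero.

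**Summed Bonuses.** Take two disjoint paths of $m$ edges, all of width $1$, with a gap of $1$ between the paths. Then $C^*=1/\log3$ for every $m$. With exact widths and $L=\log T$, the *sum* of the bonuses on the worse path falls to the gap only when

$$n-1=\frac{\log T}{\log(1+2/m)}\ge\frac m2\log T.$$

The single bonus reduces this exploration requirement by a factor proportional to the plan length.

## 7 Conclusion

Earlier guarantees for uniform bandits of unknown support concerned one decision node. We determined the optimal regret constant for every family of plans and attained it with a policy built on extreme values. One schedule also has gap-free logarithmic regret, and another falls below $C^*\log T$ by any prescribed $o(\log T)$ amount.

As in (1), rewards are assumed independent and uniform, so we make no claim about heuristic values generated during a deterministic search. The horizon from which Theorem 3(c) holds depends on the instance. Whether the factor $m$ in Theorem 3(b) is necessary remains open.
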